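# Dynamic Learning with Multi-Stage Product Trials: A Combinatorial Gittins Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Firms often put many candidate products through costly multi-stage trials and adopt a feasible subset of them. With known dynamics, this is the Markovian price-of-information problem, which is solved by combining Gittins indices with a greedy algorithm. We study its contextual online version. The dynamics are unknown and may change adversarially between rounds, and only the stages that are run are observed. The seller knows only that the Gittins index belongs to a function class $\mathcal G$. For $n$ products and $T\ge n\log|\mathcal G|$ rounds, we show that the minimax regret under matroid constraints is $\tilde\Theta(\sqrt{nT\log|\mathcal G|})$. This rate does not depend on the number of products adopted, the length of the trials or the number of states. The upper bound extends to gross-substitutes objectives, preserves the approximation factor of greedy algorithms under other constraints, and tolerates a misspecified class.

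## 1 Introduction

A firm renewing its product line seldom knows which candidates deserve a place in it. Each candidate passes through a sequence of tests. Every test costs money and changes the candidate's prospects, and a trial can be paused while a rival is examined. The products finally adopted must fit the available shelves, slots or teams. When the statistics of the trials are known, one number per state, the Gittins index, tells the firm what to test next. How much profit is lost if the firm has only a model for this number, and no model for the trials themselves?

We treat this as an online learning problem. Atsidakou et al. (2024) introduced the assumption that only the index is predictable from context. They obtained regret $O(nT^{5/6})$ for Pandora's box, where each product has one test and one product is adopted, and proposed extending the approach to other stochastic optimization problems. Three difficulties arise with long trials and combinatorial choices. Trials are censored by the seller's own mistakes. The probability of observing a stage depends on the unknown dynamics of all the other products. Finally, the constraint couples the observations made on different products.

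Our approach has a parallel in the analysis of tiered recommendations by Cao and Sun (2019). In their model a lower tier is reached only after the tiers above it fail. The chance of reaching it scales both the data collected there and the profit lost there, so it cancels from the cost of learning (their Theorem 6.2). We organize the trials into tiers, and a similar cancellation occurs. Each product then feels its rivals through a single threshold, and we construct a score whose mean pays for that product's regret at every value of the threshold. The law of the threshold is never estimated.

We make three contributions.

1. We convert any tiered selection rule, including the greedy algorithm, into a learning algorithm with the same approximation factor and regret $\tilde O(\sqrt{nT\log|\mathcal G|}+n\log|\mathcal G|)$. For matroids and gross substitutes, the benchmark is the optimal adaptive policy.
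2. We show that the leading term is optimal up to logarithms. Thus adopting many products after long trials is statistically no harder than choosing one arm in a contextual bandit.
3. We allow the class to be misspecified, with no amplification of the error by the length of the trials. This gives bounds for linear and nonparametric classes.

These are statistical results. The update takes time polynomial in $|\mathcal G|$, and we do not obtain an efficient algorithm for exponentially large classes.

## 2 Literature review

The first related stream concerns index policies with known dynamics, beginning with Gittins (1979) and Weitzman (1979). Kleinberg et al. (2016) and Singla (2018) combined indices with descending prices and greedy algorithms. Gupta et al. (2019) extended this to Markov chains. Section 4 restates this theory in the form we need and is not claimed as new.

The second stream learns such policies. Gast et al. (2022) study discounted Markovian bandits with fixed finite chains, with regret that grows with the number of states and the effective horizon. Hu and Ghuge (2026) and Zhuo and Nagarajan (2026) treat monotone probing problems with fixed distributions. For contextual Pandora's box, Liu et al. (2025) obtain $\tilde O(\sqrt T)$ regret when the context only shifts a fixed distribution. Belloni et al. (2026) obtain it for generalized linear indices, with independent contexts and regularity conditions. The last paper and Atsidakou et al. (2024) are the closest to ours. Both adopt a single product, with one test per product. We allow combinatorial choices, trials of any length, arbitrary classes and adversarial dynamics.

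The third stream is contextual bandits under realizability (Agarwal et al., 2012; Foster and Rakhlin, 2020), including the combinatorial case (Qin and Zhang, 2026). There a chosen action is observed completely, with a probability known to the learner. We borrow three tools from online learning. Our heavy-tailed perturbation plays the role of inverse gap weighting (Abe and Long, 1999). Mixing two samples from the current weights is in the spirit of Bubeck et al. (2017). The weight update is a clipped form of Prod (Cesa-Bianchi et al., 2007).

## 3 Problem formulation

We first describe a single product and then the seller's problem.

### 3.1 Product trials

A product is a Markov chain on a Borel space $\mathcal X$. A state may record the product's identity, a context and past test results. Running stage $j$ from the observed state $x_j$ reveals a random cost $c_j\ge0$, together with either a next state $x_{j+1}$ or a final profit $R\in[0,1]$. In the second case the product is irrevocably *adopted*, and we set $\tau=j$.

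Write $I_j=1\{j=\tau\}$ and $r_j=I_jR-c_j$. We assume that, from every state, almost surely $\tau<\infty$ and $\sum_{j\le\tau}c_j\le1$. It is convenient to regard the whole path as drawn in advance. Sums over $j$ run from $1$ to $\tau$ unless stated otherwise.

The *Gittins index* $g$ is defined by
$$U_x(m)=\sup_{0\le\sigma\le\tau}E_x\sum_{j\le\sigma}(r_j-mI_j),\qquad g(x)=\inf\{m:U_x(m)=0\},$$
where $\sigma$ ranges over stopping times. Since $U_x(1)=0$ and $U_x(m)\ge-1-m$, we have $g(x)\in[-1,1]$.

A Pandora's box is a product with two stages. The first pays a cost to reveal $R$, and the second collects it.

### 3.2 Seller's profit maximization problem

There are $n$ independent products and a known function $F:2^{[n]}\to\mathbb R\cup\{-\infty\}$ with $F(\emptyset)=0$. A set is feasible if $F$ is finite on it. Feasible sets have at most $k$ elements, where $1\le k\le n$. A pure constraint corresponds to $F\in\{0,-\infty\}$.

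The seller runs stages in any adaptive order and may stop at any time. She earns $F(S)$, where $S$ is the adopted set, plus the payoffs of all stages run. Let $\mathrm{OPT}$ be the largest expected profit when the dynamics are known. For $v\in\mathbb R^n$, put
$$v(S)=\sum_{i\in S}v_i,\qquad \Phi(v)=\max_S\{F(S)+v(S)\}.$$

## 4 Characteristics of tiered policies

For one product, define
$$G_j=\min_{j\le l\le\tau}g(x_l),\qquad Z=G_1,\qquad \nu_j=G_{j+1}-G_j\ge0\quad(j<\tau).$$
The classical theory treats $Z$ as the value of the product. The following example shows that predicting $Z$ well is not enough.

**Example 4.1.** Costs are zero. From state $x$, a product is adopted with profit $0$ with probability $1/2$. Otherwise it moves to $x'$, from which it is adopted with profit $1$. Then $g(x)=1/2$, $g(x')=1$ and $Z=1/2$. A rival has sure profit $1/2-\delta$, and only one product may be adopted.

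Consider the estimates $\theta(x)=1/2$ and $\theta(x')=1/2-2\delta$. Their minimum along every path is within $2\delta$ of $Z$. Yet following the largest estimate abandons the trial at $x'$ and earns less than $1/4$, while $\mathrm{OPT}=1/2$.

The next identity measures this abandonment loss. It rests on a classical representation of the index (Whittle, 1980; Weber, 1992; Bank and El Karoui, 2004).

**Lemma 4.2.** Let $w_j$ be a function of the product's history before stage $j$ is run and of randomness independent of the product. Suppose that $|w_1|+\sum_{j<\tau}|w_{j+1}-w_j|$ is bounded. Then
$$E\sum_jw_jr_j=E\Big[w_\tau Z+\sum_{j<\tau}\nu_j(w_\tau-w_j)\Big].\tag{4.1}$$

*Proof.* The stopping problem defining $U_x(m)$ has bounded payoffs and an almost surely finite horizon. It is therefore optimal to stop at the first state with value zero, that is, with $g\le m$. This rule adopts the product exactly when $Z>m$. Hence $-P_x(Z>m)$ is a subgradient of the convex function $U_x$ at $m$. Integrating from $m$ to $1$ gives $U_x(m)=E_x(Z-m)^+$.

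For $m<-1$ the rule never stops early, so $E_x\sum_jr_j=E_xZ$. By the Markov property, $\sum_{l\ge j}r_l$ and $G_j$ have the same conditional mean before stage $j$. With $w_0=0$,
$$E\sum_jw_jr_j=E\sum_j(w_j-w_{j-1})\sum_{l\ge j}r_l=E\sum_j(w_j-w_{j-1})G_j.$$
Summation by parts gives (4.1). ∎

**Definition 4.3 (Tiered rule).** A tiered rule is a finite decision tree. Each internal node offers a threshold $m$ to a product $i$ that has not yet accepted an offer. Given values $v\in[-1,1]^n$, the product accepts if $v_i>m$. The output $S(v)$ is the set of products that accepted. For $\alpha\in(0,1]$ and $\zeta\ge0$, the rule is *$(\alpha,\zeta)$-good* if
$$F(S(v))+v(S(v))\ge\alpha\Phi(v)-\zeta\qquad\text{for all }v\in[-1,1]^n.$$

We delete offers that are certain to be declined and replace thresholds below $-1$ by $-\infty$. The thresholds offered to each product then strictly decrease and lie in $[-1,1)\cup\{-\infty\}$. The rule can now be run on any $b\in\mathbb R^n$. It behaves exactly as it does on the projection $\bar b$ of $b$ onto $[-1,1]^n$.

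To apply a rule to trials, give product $i$ a nonincreasing sequence of *bids* $b_{i,1}\ge b_{i,2}\ge\cdots$, with $b_{i,j}$ known before its stage $j$. When threshold $m$ is offered to $i$, run its stages as long as its current bid exceeds $m$. The product is adopted exactly when its final bid $b_i:=b_{i,\tau_i}$ exceeds $m$. The adopted set is thus $S(\bar b)$.

Let $M_i$ be the lowest threshold offered to $i$ in the run where $i$ declines everything and the other products answer according to their final bids. Set $M_i=+\infty$ if there is no such offer.

**Lemma 4.4.** The threshold $M_i$ depends only on the other products' final bids. Stage $j$ of product $i$ is run if and only if $b_{i,j}>M_i$.

*Proof.* The first claim holds by definition. If $b_i\le M_i$, the actual run is the run defining $M_i$, and the second claim follows because bids are nonincreasing. If $b_i>M_i$, the two runs agree until $i$ accepts some offer. Then all its stages are run, and all its bids exceed $M_i$. ∎

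Write $F(i\mid S)=F(S\cup\{i\})-F(S)$. The *greedy algorithm* repeatedly adds a product with the largest gain $F(i\mid S)+v_i$, as long as that gain is positive.

**Proposition 4.5.**

(a) $\mathrm{OPT}\le E\,\Phi(Z_1,\dots,Z_n)$.

(b) Suppose the feasible sets are downward closed and $F(i\mid S)$ is nonincreasing in $S$. If the greedy algorithm achieves at least $\alpha\Phi(v)$ for all $v\in\mathbb R^n$, then an $(\alpha,\zeta)$-good tiered rule exists for every $\zeta>0$.

*Proof.* (a) Fix a policy and a product $i$. Let $w_j$ indicate that its stage $j$ is run. This is determined by the product's earlier history, the other paths and the policy's randomness, and it is nonincreasing in $j$. By (4.1), the product contributes at most $E[Z_i1\{i\in S\}]$. Sum over $i$ and add $EF(S)$.

(b) Let $\mu=\zeta/n^2$. Let the tier $\ell$ descend to $0$ through the multiples of $\mu$, starting above $\max\{0,1+\max_iF(i\mid\emptyset)\}$. In each tier, offer every product that can still be added the threshold $\ell-F(i\mid S)$, where $S$ is the current set.

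A product that accepts in tier $\ell$ has gain above $\ell$. At that moment every remaining product has gain at most $\ell+\mu$, since it declined in the previous tier and gains do not increase. At the end, no gain is positive. Raise the value of the $r$-th accepted product by $(n-r+1)\mu$, and call the resulting vector $v'$. The accepted products, in order, are then exactly the greedy choices for $v'$. Hence
$$F(S)+v(S)\ge\alpha\Phi(v')-n^2\mu\ge\alpha\Phi(v)-\zeta.\qquad∎$$

The hypotheses of (b) hold with $\alpha=1$ for matroid constraints and for gross-substitutes functions $F$ (see Paes Leme, 2017). They hold with $\alpha=1/2$ for matchings and with $\alpha=1/q$ for intersections of $q$ matroids (Korte and Hausmann, 1978).

## 5 Learning product indices

### 5.1 Online setup

In each round $t=1,\dots,T$, an adversary who sees the past chooses $n$ independent products and a function $F_t$. The seller observes $F_t$ and the initial states, and has an $(\alpha,\zeta)$-good tiered rule for $F_t$. She sees only the stages she runs. Her regret is
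$$\mathrm{Reg}_\alpha(T)=E\sum_{t=1}^T\big(\alpha\,\mathrm{OPT}_t-\text{profit in round }t\big).$$

She knows a finite class $\mathcal G$ of measurable functions $\mathcal X\to[-1,1]$. We assume that some fixed $\theta^*\in\mathcal G$ satisfies
$$|\theta^*(x)-g_{t,i}(x)|\le\rho$$
at every state that product $i$ can visit in round $t$, where $g_{t,i}$ is that product's index. The realizable case is $\rho=0$. Nothing else links different rounds.

### 5.2 A score for censored trials

Fix $0<\epsilon\le1/n$, and set
$$L=\log(e+2/\epsilon),\qquad\eta=10^{-5}\epsilon/L^2.$$
Let $p$ be the seller's current distribution on $\mathcal G$. Along a product's path, write $z_j(\theta)=\min_{l\le j}\theta(x_l)$.

For each product, independently draw $\theta,\theta'\sim p$, a uniform $\lambda\in[0,1]$, and $\xi$ with density $\varphi(u)=\epsilon/(2(\epsilon+|u|)^2)$. Thus $P(|\xi|>u)=\epsilon/(\epsilon+u)$. The product's bids are
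$$b_j=\lambda z_j(\theta)+(1-\lambda)z_j(\theta')+\xi.\tag{5.1}$$
If the two running minima are $y$ and $y'$, the bid has density and tail
$$f(b\mid y,y')=\int_0^1\varphi\big(b-\lambda y-(1-\lambda)y'\big)\,d\lambda,\qquad h(y,y';m)=\int_m^\infty f(b\mid y,y')\,db.$$
The tail $h$ is symmetric and nondecreasing in $y$ and $y'$. Define
$$a(z,y;m)=\operatorname{sgn}(z-y)\,\log\Big(1+\frac{|z-y|}{\epsilon}\Big)\,\frac{\epsilon+|z-y|}{\epsilon+\max\{z,y,m\}-\min\{z,y\}},$$
$$\Psi(z,y,y';m)=2a(z,y;m)+h(z,y';m)-h(y,y';m).$$
The term $a$ will detect inaccurate values, and the terms $h$ will detect abandonment.

Let $\psi(z,y,y';b)$ be $-\partial_m\Psi$ at $m=b$, using the left derivative at the kink. Then $\Psi=\int_m^\infty\psi\,db$, and $\psi$ changes sign when $z$ and $y$ are exchanged.

Let $P_j$ be the law of $z_j(\theta)$ for $\theta\sim p$, given the path. The product gives each $\vartheta\in\mathcal G$ the score
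$$X(\vartheta)=\sum_{j\text{ run}}\frac{E_{y,y'\sim P_j}\Big[\psi(z_j(\vartheta),y,y';b_j)\Big(r_j-\frac{z_j(\vartheta)+y}{2}I_j\Big)\Big]}{E_{y,y'\sim P_j}\,f(b_j\mid y,y')},\tag{5.2}$$
where $y$ and $y'$ are independent. The score uses only observed stages. Its denominator is the density of the product's own bid, which the seller knows.

**Lemma 5.1.** We always have $\sum_\vartheta p(\vartheta)X(\vartheta)=0$. Suppose the stages run are those with $b_j>m$, for a fixed $m$. Then, with $y_j=z_j(\theta)$ and $y_j'=z_j(\theta')$,
$$EX(\vartheta)=E\sum_j\Psi(z_j(\vartheta),y_j,y_j';m)\Big(r_j-\frac{z_j(\vartheta)+y_j}2I_j\Big).$$

*Proof.* If $\vartheta\sim p$, then $z_j(\vartheta)$ has law $P_j$. The integrand in the numerator of (5.2) is antisymmetric in $z_j(\vartheta)$ and $y$, so it averages to zero. For the second claim, condition on the path and integrate over $b_j>m$. The density of $b_j$ cancels the denominator. ∎

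### 5.3 Learning algorithm

**Algorithm 1.** Let $p_1$ be uniform on $\mathcal G$. In round $t$:

1. Draw the bids (5.1) using $p_t$, independently for the $n$ products.
2. Run the tiered rule for $F_t$ on these bids.
3. Compute each product's scores (5.2), and let $\Sigma_t(\vartheta)=\sum_iX_i(\vartheta)$.
4. Set $p_{t+1}(\vartheta)\propto p_t(\vartheta)\max\{1+\eta\Sigma_t(\vartheta),\,1/2\}$.

## 6 Regret analysis

We first bound the functions in the score. We then analyze one product facing a fixed threshold, and finally combine the products.

### 6.1 Properties of the score

Fix $m\in[-\infty,1)$ and omit it from the notation. For $z,y,y'\in[-1,1]$, put $\delta=|z-y|$, $\delta'=|z-y'|$ and
$$s=\epsilon+\delta+\delta'\le5,\qquad N=\max\{s,m-z\},\qquad\omega=s/N,\qquad D=s^2/N.$$
The quantity $D$ is the error $s$, discounted when the product lies far below its threshold. Also put $A(z,y)=2a(z,y)+h(z,y)$.

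**Lemma 6.1.** The following hold.

(a) $|\psi(z,y,y';b)|\le6L(s/\epsilon)f(b\mid y,y')$ for all $b$.

(b) $|\Psi|\le\int_m^\infty|\psi|\,db\le4L\omega$, and $|A(z,y)|\le3L\omega$.

(c) If $y\le\tilde y\le1$, then $A(z,y)-A(z,\tilde y)\ge(\tilde y-y)/3$.

(d) $\frac{z-y}2\Psi\ge\delta^2/(2N)$.

(e) $1/N\le4h(y,y')/\epsilon$.

(f) If $|\tilde z-z|\le2\rho$, then $\omega(\tilde z,y,y')\le\omega^+:=2\omega+8\rho/N$.

*Proof.* We use two estimates:
$$\frac{\epsilon}{2(\epsilon+|b-y|)(\epsilon+|b-y'|)}\le f(b\mid y,y')\le\frac1{2\epsilon+|y-y'|}.\tag{6.1}$$
The first follows from the triangle inequality and $\int_0^1(\lambda u+(1-\lambda)v)^{-2}d\lambda=1/(uv)$. It is an equality unless $b$ lies strictly between $y$ and $y'$. The second holds because an interval of length $|y-y'|$ has the most $\varphi$-mass when centered at zero.

(a) The derivative of $a(z,y;b)$ in $b$ vanishes for $b\le\max\{z,y\}$. Otherwise its magnitude is at most $L(\epsilon+\delta)/B^2$, where $B=\epsilon+b-\min\{z,y\}\ge\epsilon+\delta$. We have $\epsilon+|b-y|\le B$ and $\epsilon+|b-y'|\le B+\delta'$. By (6.1), the ratio of this magnitude to $f(b\mid y,y')$ is at most
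$$\frac{2L(\epsilon+\delta)(B+\delta')}{B\epsilon}\le\frac{2Ls}\epsilon.$$

Next, $f(b\mid z,y')/f(b\mid y,y')\le2s/\epsilon$. If $b$ lies between $z$ and $y'$, this follows from (6.1), $|b-y'|\le\delta'$ and $|b-y|\le\delta+\delta'$. Otherwise the equality case bounds the ratio by $(\epsilon+|b-y|)/(\epsilon+|b-z|)\le s/\epsilon$. Together these give $|\psi|\le(4L+2)(s/\epsilon)f(b\mid y,y')$.

(b) Let $W=\epsilon+\max\{z,y,m\}-\min\{z,y\}$. Then $|a|\le L(\epsilon+\delta)/W\le L\omega$, and $a$ is monotone in the threshold with limit zero. At any two of the points $z,y,y'$, the tail $h$ is at most
$$P(\xi>m-z-s)\le\frac{s}{s+(m-z-s)^+}=\omega.$$
Both claims follow.

(c) As $y$ moves away from $z$, the ratio $(\epsilon+\delta)/W$ does not decrease. The logarithm in $a$ grows at rate $1/(\epsilon+\delta)$. Hence $\partial_ya\le-1/W$ almost everywhere.

Also $\partial_yh(z,y)\le f(m\mid z,y)\le1/W$. Here we use the equality case of (6.1) if $m\ge\max\{z,y\}$, and its upper bound otherwise. Thus $\partial_yA\le-1/W\le-1/3$, and $A$ is Lipschitz.

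(d) Since $\log(1+\delta/\epsilon)\ge\delta/(\epsilon+\delta)$, we have $(z-y)a\ge\delta^2/W$. Monotonicity gives $(z-y)(h(z,y')-h(y,y'))\ge0$. Finally, $W\le s+(m-z)^+\le2N$.

(e) We have
$$h(y,y')\ge\frac{\epsilon}{2\big(\epsilon+(m-\min\{y,y'\})^+\big)}\ge\frac{\epsilon}{4N}.$$

(f) Replacing $z$ by $\tilde z$ changes $s$ and $N$ by at most $4\rho$. If $N\ge8\rho$, the new ratio is at most $2(s+4\rho)/N$. Otherwise it is at most $1\le8\rho/N$. ∎

### 6.2 Learning with a single product

Consider one product whose stages are run while $b_j>m$, for a fixed $m$. Write
$$z_j=z_j(\theta^*),\qquad y_j=z_j(\theta),\qquad y_j'=z_j(\theta'),\qquad h_j=h(y_j,y_j').$$
Let $D_j$ and $\Psi_j$ be evaluated at $(z_j,y_j,y_j')$. Symbols without a stage subscript refer to stage $\tau$, whether or not it is reached. Let $J=1\{b>m\}$ indicate adoption.

Applying (4.1) with $w_j=h_j$ shows that the product's expected payoff is
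$$E[JZ]-\mathcal E,\qquad\text{where}\quad\mathcal E=E\sum_{j<\tau}\nu_j(h_j-h)\ge0.\tag{6.2}$$
So $\mathcal E$ is the abandonment loss of Example 4.1. The next lemma shows that the mean score of $\theta^*$ pays for this loss, for the error $D$, and for its own second moment.

**Lemma 6.2.** Let $X=X(\theta^*)$. For every $m\in[-\infty,1)$,
$$EX-4\eta EX^2\ \ge\ \mathcal E+\frac{ED}{24}-\epsilon-\frac{\rho^2}{2\eta}EJ.\tag{6.3}$$
The same holds for $m=+\infty$, where we set $X=J=D=\mathcal E=0$.

*Proof.* The case $m=+\infty$ is trivial. Otherwise, the weights used below are Lipschitz functions of bounded monotone sequences, so Lemma 4.2 applies to them.

*Step 1: misspecification.* Clearly $|z-Z|\le\rho$. We also claim that
$$\sum_{j:\,z_j\ne z}\nu_j\le2\rho,\qquad\text{and}\qquad\nu_j>0\ \Rightarrow\ |z_j-z|\le2\rho.\tag{6.4}$$
Let $j^*$ be the first stage with $z_{j^*}=z$. The sum equals $G_{j^*}-Z$, which is at most $g(x_{j^*})-Z\le z+\rho-Z\le2\rho$. If $\nu_j>0$, then $G_{j+1}>Z$, so $g$ attains its minimum by stage $j$. Hence $z\le z_j\le Z+\rho\le z+2\rho$.

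*Step 2: the mean.* Lemma 5.1 and (4.1) give
$$EX=E\Big[\Psi\cdot\Big(Z-\frac{z+y}2\Big)\Big]+E\sum_{j<\tau}\nu_j(\Psi-\Psi_j).\tag{6.5}$$

We have $D\le3\epsilon+3(\delta^2+\delta'^2)/N$. Since $\theta$ and $\theta'$ are exchangeable, $E[\delta^2/(2N)]\ge(ED-3\epsilon)/12$. By Lemma 6.1(b) and (d), the first term of (6.5) is at least
$$(ED-3\epsilon)/12-2L\rho\,E\omega^+.$$

In the second term, exchange $\theta$ and $\theta'$ in the summands containing $h(z,y')$ and $h(z_j,y_j')$. The term becomes
$$\mathcal E+E\sum_{j<\tau}\nu_j\big(A(z,y)-A(z_j,y_j)\big).$$
When $\nu_j>0$, add and subtract $A(z_j,y)$. Parts (b), (c) and (f) of Lemma 6.1, together with (6.4), give
$$A(z,y)-A(z_j,y_j)\ge(y_j-y)/3-6L\omega^+1\{z_j\ne z\}.$$
Put $Q=E\sum_{j<\tau}\nu_j(y_j-y)\ge0$. Using (6.4) again, we obtain
$$EX\ge\mathcal E+\frac Q3+\frac{ED}{12}-\frac\epsilon4-14L\rho\,E\omega^+.\tag{6.6}$$

*Step 3: the second moment.* Let $\beta_j=c_j+2I_j$, so that $\sum_j\beta_j\le3$. Let
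$$\chi_j=\frac{E_{u,u'\sim P_j}|\psi(z_j,u,u';b_j)|}{E_{u,u'\sim P_j}f(b_j\mid u,u')}.$$
Then
$$|X|\le\sum_j\beta_j\chi_j1\{b_j>m\}.\tag{6.7}$$
Condition on the path. Cauchy–Schwarz and Lemma 6.1(a) and (b) give
$$E\big[\chi_j^21\{b_j>m\}\big]\le E\int_m^\infty\frac{\psi(z_j,y_j,y_j';b)^2}{f(b\mid y_j,y_j')}\,db\le\frac{24L^2}\epsilon ED_j.$$
Applying Cauchy–Schwarz to (6.7) and removing the conditioning yields
$$EX^2\le\frac{72L^2}\epsilon E\sum_j\beta_jD_j.$$

Since $\beta_j\le3I_j-r_j$ and $Z\ge-1$, identity (4.1) with $w_j=D_j$ gives
$$E\sum_j\beta_jD_j\le4ED+E\sum_{j<\tau}\nu_j(D_j-D).$$
For fixed $z$, the map $s\mapsto s^2/\max\{s,m-z\}$ is 2-Lipschitz. Also $D(z_j,y,y')\le5\omega^+$ when $\nu_j>0$. For such $j$ we therefore have
$$D_j-D\le2(y_j-y)+2(y_j'-y')+5\omega^+1\{z_j\ne z\}.$$
Since $4\eta\cdot72L^2/\epsilon<1/300$, it follows that
$$4\eta EX^2\le\frac{4ED+4Q+10\rho E\omega^+}{300}\le\frac{ED}{48}+\frac Q3+L\rho\,E\omega^+.\tag{6.8}$$

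*Step 4: combining.* Lemma 6.1(e) gives $\omega^2=D/N\le4Dh/\epsilon$. By the AM–GM inequality,
$$15L\rho\,\omega^+\le60L\rho\sqrt{\frac{Dh}\epsilon}+\frac{480L\rho^2h}\epsilon\le\frac D{48}+\frac{43680L^2\rho^2h}\epsilon\le\frac D{48}+\frac{\rho^2h}{2\eta}.$$
Subtract (6.8) from (6.6) and use $Eh=EJ$. ∎

### 6.3 Learning with multiple products

The scores of different products are dependent, because each product's threshold depends on the others' bids. Applying Cauchy–Schwarz across products would lose a factor that grows with the number of products tested. A Snell-envelope argument shows that tiered rules avoid this loss.

**Lemma 6.3.** Let the products, together with their bids, be independent. Let $Y_i(m)\ge0$ depend only on product $i$, its bids and the threshold $m$. Suppose that $Y_i(m')=Y_i(m)$ whenever $b_i>m\ge m'$. Suppose also that $EY_i(m)\le u$ for all $m\in[-1,1)\cup\{\pm\infty\}$. Then, for every tiered rule,
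$$E\prod_iY_i(M_i)\le u^n.$$

*Proof.* The event of reaching a node of the tree is an intersection of one event per product. We attach a number $\pi_i$ to each such event.

- If $i$ has not accepted, the event is $\{b_i\le m\}$, where $m$ is its latest threshold, initially $+\infty$. Set $\pi_i=\sup_{m'\le m}E[Y_i(m');\,b_i\le m]$, with $m'$ ranging over the thresholds in the statement.
- If $i$ accepted at $m'$, the event is $\{m'<b_i\le m\}$, where $m$ was its previous threshold. Set $\pi_i=E[Y_i(m');\,m'<b_i\le m]$.

Give the node the weight $\prod_i\pi_i$. The root has weight at most $u^n$.

An offer of $m'<m$ to $i$ changes only the factor $\pi_i$. Its values at the two children sum to
$$E[Y_i(m');\,m'<b_i\le m]+\sup_{m''\le m'}E[Y_i(m'');\,b_i\le m']=\sup_{m''\le m'}E[Y_i(m'');\,b_i\le m],$$
which is at most its value at the parent. Hence the leaf weights sum to at most $u^n$.

At a leaf, $M_i=m$ if $i$ has not accepted. If $i$ accepted at $m'$, then $M_i\le m'$, so $Y_i(M_i)=Y_i(m')$. By independence, the leaf contributes at most its weight to $E\prod_iY_i(M_i)$. ∎

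We can now state the main result.

**Theorem 6.4 (Regret of Algorithm 1).** Suppose $k\rho^2\le1/8$, and let $H=\log(2|\mathcal G|)+k\rho^2T$. For a universal constant $C$ and every $\epsilon\in(0,1/n]$,
$$\mathrm{Reg}_\alpha(T)\le C\Big(n\epsilon LT+\frac{L^2H}\epsilon\Big)+\zeta T.$$
In particular, the choice $\epsilon=\min\{1/n,\sqrt{H\log(2nT)/(nT)}\}$ gives
$$\mathrm{Reg}_\alpha(T)=O\Big(\sqrt{nTH}\,\log^{3/2}(2nT)+nH\log^2(2nT)\Big)+\zeta T.$$

*Proof.* In Steps 1–3, fix a round and condition on the past and on the adversary's choice. By Lemma 4.4, $M_i$ is independent of product $i$ and of its random draws. So Section 6.2 applies conditionally on $M_i$. Let $D_i$ and $\mathcal E_i$ be the quantities defined there, evaluated at $m=M_i$. Let $S$ be the adopted set. It is feasible because the rule is good, so $|S|\le k$.

*Step 1: the score bounds the regret.* Put $v_i=\bar b_i$ for $i\in S$, and $v_i=\min\{Z_i,M_i\}$ for $i\notin S$. Then $v\in[-1,1]^n$. Every offer receives the same answer under $v$ as under $b$, so $S(v)=S$. Let $S^*$ attain $\Phi(Z)$. Goodness of the rule gives
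$$F(S)+Z(S)\ge\alpha\Phi(Z)-\zeta-\sum_{i\in S\cup S^*}|Z_i-v_i|.$$

Consider a nonzero term in this sum. Either $b_i>M_i$, or $\bar b_i\le M_i<Z_i$. In both cases, with $z_i$ and $s_i$ denoting the final-stage quantities of product $i$,
$$|Z_i-v_i|\le|Z_i-\bar b_i|\le\min\{2,\ \rho+s_i+|\xi_i|\},\qquad(M_i-z_i-s_i)^+\le|\xi_i|+\rho.$$
The definition of $D$ implies $s_i\le D_i+(M_i-z_i-s_i)^+$. So the term is at most $D_i+2\rho+2\min\{1,|\xi_i|\}$.

We have $E\min\{1,|\xi_i|\}\le\epsilon L$. By Proposition 4.5(a) and (6.2), the regret of the round is at most
$$\sum_iE(\mathcal E_i+D_i)+2n\epsilon L+4k\rho+\zeta.$$
By Lemma 6.2, this is at most
$$24\Big(E\Sigma_t(\theta^*)+n\epsilon+\frac{k\rho^2}{2\eta}\Big)+2n\epsilon L+4k\rho+\zeta.\tag{6.9}$$

*Step 2: clipping is negligible.* Fix any $\vartheta\in\mathcal G$. For product $i$, let $V_i=\eta\sum_j\beta_j\chi_j$, where $\chi_j$ is now defined with $\vartheta$ in place of $\theta^*$. The sum includes stages that are not run, so the $V_i$ are independent. As in (6.7), $|\eta X_i(\vartheta)|\le V_i$. Lemma 6.1(a) and (b) give
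$$V_i\le\frac{90\eta L}\epsilon\le\frac{10^{-3}}L,\qquad\sum_iEV_i\le12n\eta L\le\frac{10^{-3}}L.$$
Since $e^u\le1+2u$ on $[0,1]$, we get $E\exp(20L\sum_iV_i)\le2$. Using $u^+\le e^{20Lu}/(20L)$, we obtain
$$E\big(|\eta\Sigma_t(\vartheta)|-\tfrac12\big)^+\le e^{-10L}\le\eta\epsilon.\tag{6.10}$$
The last inequality uses $e^{-L}\le\epsilon/2$ and $L\ge3/2$.

*Step 3: the lower tail of the total score.* Let $Y_i(m)=\exp(-4\eta X-4\rho^2J)$, where $X$ and $J$ are those of Lemma 6.2 for product $i$ at threshold $m$. These variables do not change once $m$ falls below the final bid.

Since $|\eta X|\le10^{-3}$, Lemma 6.2 gives
$$Ee^{-4\eta X}\le1-4\eta\,(EX-4\eta EX^2)\le1+4\eta\epsilon+2\rho^2EJ.$$
Moreover, $e^{-4\eta X}\ge0.99$ and $1-e^{-4\rho^2}\ge2.5\rho^2$. Hence $Y_i(m)\le e^{-4\eta X}-2\rho^2J$, and so $EY_i(m)\le1+4\eta\epsilon$. Lemma 6.3 and $|S|\le k$ yield
$$Ee^{-4\eta\Sigma_t(\theta^*)}\le e^{4n\eta\epsilon+4k\rho^2}\le1+8n\eta\epsilon+8k\rho^2.\tag{6.11}$$

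*Step 4: the weight of $\theta^*$.* For every real $u$,
$$\log\max\{1+u,\tfrac12\}\ge\frac u2+\frac{1-e^{-4u}}8-\big(|u|-\tfrac12\big)^+.\tag{6.12}$$
On $[-\frac12,\frac12]$, the difference of the two sides vanishes at $0$. Its derivative is $\frac12\big(\frac{1-u}{1+u}-e^{-4u}\big)$, which has the sign of $u$. Moving outward from this interval, the right side decreases and the left side does not. This proves (6.12).

By Lemma 5.1, the normalizing constant in Algorithm 1 is at most
$$1+\sum_\vartheta p_t(\vartheta)\big(|\eta\Sigma_t(\vartheta)|-\tfrac12\big)^+.$$
Combining this with (6.10)–(6.12) gives
$$E\log\frac{p_{t+1}(\theta^*)}{p_t(\theta^*)}\ge\frac\eta2E\Sigma_t(\theta^*)-k\rho^2-3n\eta\epsilon.$$
The left sides sum to at most $\log|\mathcal G|$. Therefore
$$\sum_tE\Sigma_t(\theta^*)\le\frac{2H}\eta+6n\epsilon T.$$
Sum (6.9) over the rounds and use $2k\rho\le n\epsilon+k\rho^2/\epsilon$. This gives the first bound. The stated choice of $\epsilon$ has $L=O(\log(2nT))$, which gives the second. ∎

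### 6.4 Lower bound

The leading term cannot be improved by more than logarithmic factors. The construction is the standard one for contextual bandits (compare Agarwal et al., 2012).

**Proposition 6.5.** Let $1\le k\le n/2$, $d\ge1$ and $T\ge nd$ be integers. There are a matroid of rank $k$ and a class with $|\mathcal G|\le n^d$ such that every algorithm has $\mathrm{Reg}_1(T)\ge\sqrt{ndT}/40$ on some realizable instance.

*Proof.* We use Theorem 5.1 of Auer et al. (2002), in the form established by its proof. For $T_0\ge K\ge2$, there are $K$ Bernoulli bandit instances with $K$ arms on which every algorithm has average regret at least $\sqrt{KT_0}/20$ over $T_0$ rounds.

Let $K=n-k+1$. The matroid allows at most one of the first $K$ products, together with any of the others. Every product has one costless stage, so its index is its mean profit. The last $k-1$ products always have profit zero.

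Use $d$ phases of $T_0=\lfloor T/d\rfloor$ rounds, each with fresh states. In each phase, the first $K$ products follow an independent uniform choice among the $K$ instances. All profits are zero in any remaining rounds. Let $\mathcal G$ consist of the $K^d$ possible index functions.

Adopting none of the first $K$ products gives neither profit nor information. So the expected regret is at least $d\sqrt{KT_0}/20\ge\sqrt{ndT}/40$. ∎

Take $\rho=0$ and $\zeta=1/T$ in Theorem 6.4. Together with Proposition 6.5, it shows that the minimax regret over matroids and classes of a given size is $\tilde\Theta(\sqrt{nT\log|\mathcal G|})$ whenever $|\mathcal G|\ge n\ge3$ and $T\ge n\log|\mathcal G|$.

## 7 Applications

In each application, $\mathcal G$ is a sup-norm $\rho$-cover of the given model, clipped to $[-1,1]$, and $\zeta=1/T$.

**Application 1 (Linear indices).** Suppose the index is $\langle w,\phi(x)\rangle$, with $w$ and the known features $\phi(x)$ bounded in $\mathbb R^d$. Taking $\rho=1/(3\sqrt{nT})$ gives $H=\tilde O(d)$. The regret is $\tilde O(\sqrt{ndT}+nd)$ under any matroid constraint or gross-substitutes objective. Under matching constraints, the same bound holds against half the optimum.

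**Application 2 (A separate model for each product).** If each product has its own parameter in $\mathbb R^d$, then $H=\tilde O(nd)$ and the regret is $\tilde O(n\sqrt{dT}+n^2d)$. The linear model of Atsidakou et al. (2024), with values and costs in $[0,1]$, is the two-stage case with $k=1$. Profits are one minus their values, and setting $F(\{i\})=2$ forces one box to be chosen. For fixed dimension, our bound improves their exponent from $5/6$ to $1/2$, and it continues to hold for every matroid and every trial length. Their algorithm has the advantage of polynomial running time.

**Application 3 (Nonparametric indices).** Suppose the model has sup-norm entropy $O(\rho^{-q})$. For fixed $n$ and large $T$, taking $\rho=(kT)^{-1/(q+2)}$ gives regret $\tilde O(T^{(q+1)/(q+2)})$. Only the index needs to be regular. The transition and cost laws may vary arbitrarily with the state.

## 8 Conclusion

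We determined, up to logarithmic factors, the minimax regret of combinatorial selection with multi-stage trials when only the Gittins index is modeled. Tiered rules reduce each product's environment to one threshold, and the score (5.2) pays for the product's regret at every threshold. The same tiered structure allows the scores to be added with no loss in the number of products adopted.

Several questions remain. The main one is whether the rate can be attained with polynomially many calls to a regression oracle. We also do not know whether the additive term $n\log|\mathcal G|$ can be removed, or whether the factor $\sqrt{nk}$ multiplying the misspecification term $\rho T$ can be reduced.
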